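# A SHORT PROOF FOR THE VARIANCE CONSTRAINED MARKOV DECISION PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract** The problem treated is to maximize the steady state mean of the one step reward, over randomized stationary policies, under an upper bound on its variance. The states and actions are finite, the rewards are nonnegative, and every pure stationary policy has a single ergodic class. A theorem of Kawai and Katoh decides feasibility from a parametric Markov decision process and gives an optimal mixture of at most two pure policies. A short proof of the whole theorem is obtained by using the identity $E(r-y)^2=\mathrm{Var}(r)+(y-Er)^2$ at two values of $y$. The proof also gives the optimal mean in closed form. A replacement problem serves as an illustration.

## 1. Introduction

In a Markov decision process (MDP), the steady state mean of the reward is linear in the state-action frequencies, whereas its variance is concave. An upper bound on the variance therefore defines a feasible region which need not be convex. For finite MDPs with nonnegative rewards and one ergodic class under each pure policy, Kawai and Katoh [5] maximize the mean under such a bound by means of a parametric MDP. Their proof orders the parametric policies by their moments, and then locates an optimal policy among them through bounds on its second moment and two concavity arguments.

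Filar, Kallenberg and Lee [2] treat the variance as a penalty, and Sobel [8] studies the Pareto optimal policies. Huang and Kallenberg [4] unify several mean-variance problems by parametric linear programming. Hillestad and Jacobsen [3] show that a linear program over a polytope with one additional reverse convex constraint has an optimal solution on an edge, which is the general reason why mixtures of two policies appear.

The closest work in method is that of Xia [9] and Xia and Ma [10]. They replace the variance by the mean squared deviation from a parameter $y$, called the pseudo variance. A related embedding is used by Li and Ng [6] in portfolio selection. Our equation (4.2) and Lemma 2 correspond to equation (6) and Lemma 2 of [10]. Our Lemmas 3 and 4 use comparisons of the kind made in [10], especially in its Lemma 4, for the unconstrained problem with a variance penalty.

In this paper, we prove the theorem of [5] by combining two such comparisons. The first, with $y$ equal to the mean of an arbitrary feasible policy, shows that this mean cannot exceed a certain breakpoint. The second, with $y$ equal to that breakpoint, shows that the proposed mixture is at least as good. The argument needs no monotonicity of the moments, no concavity, no relative values and no prior knowledge that an optimal policy exists. The only result on MDPs that we quote is the existence of a pure optimal policy for the ordinary average cost problem.

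Sections 2 to 4 set up the problem, the mixtures and the parametric policies. The two comparisons are made in Section 5, and an example follows in Section 6.

## 2. Markov decision process with randomized policies

The state set $I$ and the action sets $K_i$, $i\in I$, are finite. Action $k$ in state $i$ leads to state $j$ with probability $p_{ij}^k$, and this transition earns $r_{ij}^k\ge 0$. Signed rewards are reduced to this case by adding a constant, which shifts all means equally and changes no variance.

A *policy* $d$ always means a randomized stationary policy, which takes action $k$ in state $i$ with probability $d_i^k$. It is *pure* if every $d_i^k$ is 0 or 1. As in [5], each pure policy is assumed to have exactly one ergodic class, transient states being allowed. The same then holds for every policy $d$, because two disjoint closed sets under $d$ would remain closed under a pure policy using only actions with $d_i^k>0$.

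Hence $d$ has a unique stationary distribution $\pi(d)$, and we put $x_i^k(d)=\pi_i(d)d_i^k$. The mean, the second moment and the variance of the reward of one transition in the steady state are

$$
g(d)=\sum_{i,k,j}x_i^k(d)\,p_{ij}^k\,r_{ij}^k,\qquad
G(d)=\sum_{i,k,j}x_i^k(d)\,p_{ij}^k\,(r_{ij}^k)^2,\qquad
v(d)=G(d)-g(d)^2. \tag{2.1}
$$

## 3. Formulation and mixture of policies

For a given number $V$, problem $P_V$ is

$$
\text{maximize } g(d)\quad\text{subject to}\quad v(d)\le V. \tag{3.1}
$$

A policy with $v(d)\le V$ is called *feasible*.

Let $A$ and $B$ be pure policies, let $0\le\alpha\le1$, and put $\rho_i=\alpha\pi_i(A)+(1-\alpha)\pi_i(B)$. The *mixture of $A$ and $B$ with weight $\alpha$* is the policy $M$ which, in state $i$, follows

$$
A \text{ with probability } \alpha\pi_i(A)/\rho_i,\qquad B \text{ with the remaining probability}. \tag{3.2}
$$

If $\rho_i=0$, the choice between $A$ and $B$ in state $i$ is arbitrary. The following fact is standard (see Derman [1]).

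**Lemma 1.** $x(M)=\alpha x(A)+(1-\alpha)x(B)$.

**Proof:** By construction, $\rho_iM_i^k=\alpha x_i^k(A)+(1-\alpha)x_i^k(B)$ for all $i$ and $k$. Multiplying by $p_{ij}^k$ and summing over $i$ and $k$ gives $\sum_{i,k}\rho_iM_i^kp_{ij}^k=\rho_j$. Thus $\rho=\pi(M)$, and the assertion follows. ∎

## 4. Parametric Markov decision process

We quote the following classical result (Derman [1]; Puterman [7, Section 8.4]). Under the assumptions of Section 2, for any real costs $c_i^k$, some pure policy minimizes $\sum_{i,k}c_i^kx_i^k(d)$ over all policies $d$.

In particular, for each $\theta\ge0$ some pure policy minimizes $\theta G(d)-g(d)$. The pure policies give finitely many affine functions of $\theta$. Cutting $[0,\infty)$ at their crossing points, we obtain numbers $0=\theta_0<\theta_1<\dots<\theta_N<\theta_{N+1}=\infty$ and pure policies $A_0,\dots,A_N$ such that

$$
A_n \text{ minimizes } \theta G(d)-g(d) \text{ over all policies, for every real } \theta\in[\theta_n,\theta_{n+1}]. \tag{4.1}
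$$

This is property (4.13) of [5], where a procedure for computing such a sequence is also given. We fix any sequence satisfying (4.1), and write $g_n=g(A_n)$, $G_n=G(A_n)$ and $V_n=v(A_n)$.

For real $y$, let $W_y(d)$ be the mean squared deviation of the reward from $y$, that is,

$$
W_y(d)=G(d)-2y\,g(d)+y^2=v(d)+\bigl(y-g(d)\bigr)^2. \tag{4.2}
$$

We change the parameter by $y=1/(2\theta)$, and accordingly put

$$
y_0=\infty,\qquad y_n=\frac1{2\theta_n}\quad(1\le n\le N),\qquad y_{N+1}=0,
$$

so that $y_0>y_1>\dots>y_{N+1}$.

**Lemma 2.** For every real $y\in[y_{n+1},y_n]$, policy $A_n$ minimizes $W_y$ over all policies.

**Proof:** For $y>0$ we have $W_y=y^2+2y(\theta G-g)$ with $\theta=1/(2y)$, so (4.1) applies. The case $y=0$, $n=N$ follows by letting $y\downarrow0$. ∎

## 5. Variance constrained MDP

Let $S=\{n\mid 0\le n\le N,\ V_n\le V\}$. The first comparison is made at the mean of a feasible policy.

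**Lemma 3.** If $d$ is feasible, then $g(d)\le y_n$ for some $n\in S$.

**Proof:** Put $y=g(d)\ge0$ and choose $n$ with $y\in[y_{n+1},y_n]$. By (4.2) and Lemma 2,

$$
V_n\le W_y(A_n)\le W_y(d)=v(d)\le V,
$$

so that $n\in S$. ∎

Thus no policy is feasible when $S$ is empty. When $V_0\le V$, policy $A_0$ is optimal, since it is feasible and maximizes $g$ by (4.1) with $\theta=0$.

In the remaining case put $K+1=\min S$, so that $K\ge0$ and $V_{K+1}\le V<V_K$. By Lemma 1 and (2.1), the mixture of $A_K$ and $A_{K+1}$ with weight $\alpha$ has variance $V$ exactly when

$$
\alpha G_K+(1-\alpha)G_{K+1}-\{\alpha g_K+(1-\alpha)g_{K+1}\}^2=V. \tag{5.1}
$$

The left side is continuous, and equals $V_{K+1}$ at $\alpha=0$ and $V_K$ at $\alpha=1$. Hence (5.1) has a root $\bar\alpha\in[0,1)$. Let $M=A_{K,K+1}$ be the mixture with this weight. The second comparison is made at the breakpoint $y_{K+1}$.

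**Lemma 4.** If $d$ is feasible, then $g(d)\le g(M)$.

**Proof:** Put $y=y_{K+1}$. Both $A_K$ and $A_{K+1}$ minimize $W_y$ by Lemma 2. So does $M$, by Lemma 1, since $W_y$ is affine in $x$. Therefore

$$
V+\bigl(y-g(M)\bigr)^2=W_y(M)\le W_y(d)\le V+\bigl(y-g(d)\bigr)^2. \tag{5.2}
$$

Every $n\in S$ has $y_n\le y$, so $y-g(d)\ge0$ by Lemma 3. Hence (5.2) gives $y-g(M)\le y-g(d)$. ∎

Since $v(M)=V$, policy $M$ is optimal.

The same relations determine its mean and its weight. With $y=y_{K+1}$, Lemma 3 applied to $M$ gives $g(M)\le y$, and $W_y(M)=W_y(A_{K+1})$. Also $g_K\ne g_{K+1}$, for otherwise $W_y(A_K)=W_y(A_{K+1})$ would force $V_K=V_{K+1}$. Consequently

$$
g(M)=y_{K+1}-\sqrt{(y_{K+1}-g_{K+1})^2+V_{K+1}-V},\qquad
\bar\alpha=\frac{g(M)-g_{K+1}}{g_K-g_{K+1}}. \tag{5.3}
$$

In particular, the root of (5.1) in $[0,1)$ is unique.

We have proved the following theorem. It is Theorem 1 of Kawai and Katoh [5], with formula (5.3) added.

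**Theorem 1.** Consider a finite MDP with nonnegative rewards in which every pure stationary policy has one ergodic class, and let $A_0,\dots,A_N$ be pure policies satisfying (4.1). Then the following hold for $P_V$ over the randomized stationary policies.

i) When $V_0\le V$, the pure policy $A_0$ solves $P_V$.

ii) When $S$ is empty, no policy is feasible.

iii) In all other cases, let $K+1=\min S$. Equation (5.1) has exactly one root $\bar\alpha\in[0,1)$, and the mixture $A_{K,K+1}$ of $A_K$ and $A_{K+1}$ with weight $\bar\alpha$ solves $P_V$. Its variance is $V$, and its mean and weight are given by (5.3).

Thus, whenever $P_V$ is feasible, its maximum is attained by a mixture of at most two pure policies.

## 6. Sequential replacement problem

We apply formula (5.3) to the example of [5]. A system has states $0,1,2,3$. Operating it in state $i\le2$ earns 13 and leads to $i$ or $i+1$, each with probability $1/2$. Replacement leads to state 0. It is unavailable in state 0, optional in states 1 and 2, where it earns 3, and compulsory in state 3, where it earns 0.

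The steady state of a pure policy depends only on the first state in which it replaces, so there are three cases.

| policy | first replaces in state | $\pi$ | $g_n$ | $G_n$ | $V_n$ |
|---|---|---|---|---|---|
| $A_0$ | 3 | $(2,2,2,1)/7$ | $78/7$ | $1014/7$ | $1014/49$ |
| $A_1$ | 2 | $(2,2,1,0)/5$ | $11$ | $137$ | $16$ |
| $A_2$ | 1 | $(2,1,0,0)/3$ | $29/3$ | $347/3$ | $200/9$ |

Comparing the three functions $W_y(A_n)$ gives $y_1=55/2$ and $y_2=8$. Theorem 1 then yields the following.

i) For $V\ge1014/49$, policy $A_0$ is optimal.

ii) For $V<16$, no policy is feasible.

iii) For $16\le V<1014/49$, we have $K=0$, and (5.3) becomes

$$
g(A_{0,1})=\frac{55-\sqrt{1153-4V}}{2},\qquad \bar\alpha=\frac{7\,\bigl(33-\sqrt{1153-4V}\bigr)}{2}.
$$

By (3.2), the optimal policy $A_{0,1}$ always operates in state 1, and operates in state 2 with probability $10\bar\alpha/(7+3\bar\alpha)$. This agrees with the solution in [5].
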